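# Weight-Independent Reset Rates for Data-Based Synchronization of Multiagent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the data-based synchronizing controller of Lopez and Müller, each follower replaces the leader model by a recorded trajectory, which it replays and periodically resets. This paper determines how often the resets must occur if the outputs are to synchronize for all positive weights on a fixed leader-rooted directed graph. We consider noise-free data and an observable linear leader whose eigenvalues lie on the imaginary axis, with highest frequency $\bar\omega$. If the longest directed cycle has $\ell\ge3$ agents and all agents reset together with period $h$, the necessary and sufficient condition is $\bar\omega h\le 2\pi/\ell$. Hence the original guarantee, which has no such condition, must be corrected. For independent and aperiodic resets with gaps of at most $h$, we prove that $\bar\omega h<\pi\tan(\pi/(2\ell))$ suffices. For symmetric weights, $\bar\omega h<\pi$ suffices, and this constant is sharp. Finally, clock offsets alone lower the threshold strictly below $2\pi/\ell$ on every graph with $\ell\ge 3$.

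## I. INTRODUCTION

Heterogeneous agents can follow a leader if each of them carries an internal model of it. In the standard design, the agents run coupled copies of the leader dynamics and track them locally [2], [3]. When the leader has its eigenvalues on the imaginary axis, this design works for all positive communication weights. The agents therefore need no spectral information about the network.

Data-based versions of this design often assume that the leader model is known [4], [5]. Lopez and Müller [1] proposed a way to remove this assumption. Each agent expresses its current estimate through recorded leader data and replays the corresponding trajectory. When the record ends, it *resets* the replay from its new estimate. The proof of [1, Theorem 3] treats this controller as equivalent to the model-based one. However, the coupling moves the estimate away from the replayed trajectory between resets, so the internal model is in fact sampled. This raises the question of how often the agents must reset to retain synchronization for all weights.

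The closest results concern controllers that keep the model and sample the coupling. Wang, Shu and Chen [6] characterize the sampling periods for which a suitable gain exists, and [7], [8] give sufficient bounds for aperiodic or asynchronous sampling. In that setting, large weights destabilize the loop, and the conditions depend on the weights. Phase conditions for time-invariant networks are developed in [9], [10]. None of these works covers the controller of [1].

In this paper, we answer the question for fixed graphs, noise-free data and observable leaders with imaginary eigenvalues. Let $\ell$ be the length of the longest directed cycle.

- With a common clock and $\ell\ge3$, it is necessary and sufficient to reset at least $\ell$ times per shortest period of the leader (Theorem 1). We also settle the graphs without such cycles.
- With independent, aperiodic clocks, a reset rate larger by a factor of at most $4/\pi$ suffices. For symmetric weights, the sharp threshold is the Nyquist rate (Theorem 2).
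- For $\ell\ge3$, some increase is unavoidable, even if the clocks differ only by constant offsets (Theorem 3).

We do not determine the exact threshold for independent clocks when $\ell\geq 3$. Our proofs use the relation between cycle lengths and eigenvalue arguments due to Kellogg and Stephens [11], and the small-gain treatment of sampling through Wirtinger's inequality [12], [13].

Section II collects the preliminaries. Common and independent clocks are studied in Sections III and IV, respectively. Section V gives examples, and Section VI concludes the paper.

## II. PRELIMINARIES

### A. Notation

The imaginary unit is $\mathrm j$, the conjugate transpose of $z$ is $z^*$, and $|\cdot|$ is the Euclidean norm. The $L^2$ norm on $[0,t]$ is $\|\cdot\|_t$. For a signal $\xi$ recorded on $[0,MT)$, we write, as in [1],
$$\mathcal H_T(\xi(t))=[\,\xi(t)\;\;\xi(t+T)\;\cdots\;\xi(t+(M-1)T)\,],\qquad 0\le t<T.$$
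For $0<\varphi<\pi/2$, define the open sector $S_\varphi=\{\lambda\ne0:|\arg\lambda|<\pi/2-\varphi\}$.

### B. Graph theory definitions

Consider $N$ followers on a fixed directed graph without self-loops. We have $a_{ij}>0$ if agent $i$ receives information from agent $j$, and $g_i>0$ if it receives information from the leader. All other weights are zero. A *weighting* is any choice of positive values for the existing links. The matrix $L$ is the Laplacian plus the pinning matrix, that is, $L_{ii}=g_i+\sum_j a_{ij}$ and $L_{ij}=-a_{ij}$ for $i\neq j$.

We denote by $\ell$ the number of agents on a longest simple directed cycle of followers. If there is no cycle, we set $\ell=2$.

**Assumption 1.** Every follower can be reached from the leader by a directed path.

It is well known that all eigenvalues of $L$ then have positive real parts [3].

**Definition 1.** An angle $\varphi\in(0,\pi/2)$ is a *margin* of $L$ if there is a positive diagonal matrix $W$ such that $z^*WLW^{-1}z\in S_\varphi$ for all $z\ne0$.

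In this case the eigenvalues of $L$ lie in $S_\varphi$. Margins describe the essential phase of [9], [10]. The next lemma is a numerical-range form of the bound in [11], with the scaling used in [10]. We include its proof for completeness.

**Lemma 1.** *Let Assumption 1 hold. For every weighting, each $\varphi\in(0,\pi/2)$ with $\varphi\le\pi/\ell$ is a margin of $L$. If $a_{ij}=a_{ji}$ for all $i,j$, every $\varphi\in(0,\pi/2)$ is a margin.*

*Proof.* For symmetric weights, $L$ is positive definite and we take $W=I$. In general, order the agents so that $L$ is block lower triangular with irreducible diagonal blocks $L_c$, $c=1,2,\dots$. By the Perron–Frobenius theorem, $L_c$ has an eigenvalue $\lambda_c>0$ with positive right and left eigenvectors $\xi$ and $\eta$. The matrix
$$B=\operatorname{diag}(\eta)(L_c-\lambda_cI)\operatorname{diag}(\xi)$$
has zero row and column sums. Its negated off-diagonal entries thus form a circulation, which decomposes into simple cycles. Hence $B$ is a nonnegative combination of Laplacians of unit-weight directed cycles of lengths $m\le\ell$.

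Each of these Laplacians is normal, with eigenvalues of the form $1-e^{2\pi\mathrm jk/m}$. They lie in the convex cone $\Sigma=\{0\}\cup\{|\arg\lambda|\le\pi/2-\pi/\ell\}$, so $z^*Bz\in\Sigma$ for all $z$. With $W_c=\operatorname{diag}_i\{\sqrt{\eta_i/\xi_i}\}$ and $E=\operatorname{diag}_i\{(\xi_i\eta_i)^{-1/2}\}$, we have $W_cL_cW_c^{-1}=\lambda_cI+EBE$.

Take $W=\operatorname{blkdiag}_c\{\delta^cW_c\}$. The off-diagonal blocks of $WLW^{-1}$ are $O(\delta)$. For $|z|=1$, the number $z^*WLW^{-1}z$ is therefore within $O(\delta)$ of the set $\min_c\lambda_c+\Sigma$. This set has a positive distance from the complement of $S_\varphi$, so a small $\delta>0$ suffices. ∎

### C. An integral inequality

We use the following classical form of Wirtinger's inequality.

**Lemma 2.** *Let $y:[0,d]\to\mathbb C$ be Lipschitz with $y(0)=0$, and let $0<\kappa d\le\pi/2$. Then*
$$\int_0^d\big(|\dot y|^2-\kappa^2|y|^2\big)\,dt\ge\kappa\cot(\kappa d)\,|y(d)|^2 .$$
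*In particular, $\|y\|_d\le(2d/\pi)\|\dot y\|_d$.*

*Proof.* Integrate the identity
$$|\dot y-\kappa\cot(\kappa t)y|^2=|\dot y|^2-\kappa^2|y|^2-\tfrac{d}{dt}\big(\kappa\cot(\kappa t)|y|^2\big).$$
The last claim is the case $\kappa d=\pi/2$. ∎

### D. The synchronization problem with replayed data

The followers and the leader are given by
$$\dot x_i=A_ix_i+B_iu_i,\quad y_i=C_ix_i,\qquad \dot x_0=A_0x_0,\quad y_0=C_0x_0 .$$

**Assumption 2.** The eigenvalues of $A_0$ lie on the imaginary axis, and $(C_0,A_0)$ is observable. A noise-free leader trajectory $x_0^d$ and its derivative have been recorded, and $\mathcal H_T(x_0^d(0))$ has full row rank.

The *leader frequencies* are the numbers $\omega\ge0$ such that $\mathrm j\omega$ is an eigenvalue of $A_0$. The largest one is $\bar\omega$. Jordan blocks are allowed, and observability is needed only for our negative results.

**Assumption 3.** The matrices $K_i,\Pi_i,\Gamma_i$ are such that $A_i-B_iK_i$ is Hurwitz and
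$$A_i\Pi_i+B_i\Gamma_i=\Pi_iA_0,\qquad C_i\Pi_i=C_0. \tag{1}$$

These matrices can be computed from data as in [1]. Assumptions 1–3 hold in all statements below.

Let $0<h\le T$. A *schedule* assigns to each agent $i$ reset times $t_0^i\le0<t_1^i<t_2^i<\cdots$ that tend to infinity and have gaps of at most $h$. Let $\tau_i(t)=t_k^i$ for $t\in[t_k^i,t_{k+1}^i)$. At each reset, the agent solves $\mathcal H_T(x_0^d(0))\bar\alpha_i=\zeta_i(t_k^i)$ for $\bar\alpha_i$. It applies
$$u_i=-K_i(x_i-\Pi_i\zeta_i)+\Gamma_i\zeta_i, \tag{2}$$
$$\dot\zeta_i=\mathcal H_T\big(\dot x_0^d(t-\tau_i(t))\big)\bar\alpha_i-\sum_{j}a_{ij}(\zeta_i-\zeta_j)-g_i(\zeta_i-x_0). \tag{3}$$
If $t_0^i<0$, the stored value $\zeta_i(t_0^i)$ is part of the initial condition. The controller of [1, Theorem 3 and Remark 3] is the case $t_k^i=kT$.

The agents *synchronize* if $y_i(t)-y_0(t)\to0$ for all $i$ and all initial conditions.

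**Problem 1.** Let $t_k^i=kh$ for all agents. Determine the values of $h$ for which the agents synchronize for every weighting.

**Problem 2.** Find a bound on $h$ under which the agents synchronize for every weighting and every schedule.

## III. SYNCHRONIZATION WITH A COMMON CLOCK

We first derive the error dynamics for an arbitrary schedule, and then solve Problem 1.

### A. Representation of the error dynamics

Since $\mathcal H_T(\dot x_0^d(t))=A_0e^{A_0t}\mathcal H_T(x_0^d(0))$, the first term on the right of (3) equals $A_0e^{A_0(t-\tau_i)}\zeta_i(\tau_i)$. Also, $\dot x_0(t)=A_0e^{A_0(t-\tau_i)}x_0(\tau_i)$. By (1), the errors $e_i=\zeta_i-x_0$ and $\tilde x_i=x_i-\Pi_ix_0$ satisfy
$$\dot e_i=A_0e^{A_0(t-\tau_i)}e_i(\tau_i)-\sum_jL_{ij}e_j, \tag{4}$$
$$\dot{\tilde x}_i=(A_i-B_iK_i)\tilde x_i+B_i(K_i\Pi_i+\Gamma_i)e_i,\qquad y_i-y_0=C_i\tilde x_i. \tag{5}$$
If $A_0v=\mathrm j\omega v$ with $v\neq0$, then $e_i=e^{\mathrm j\omega t}z_i(t)v$ solves (4) exactly when
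$$\dot z_i=-\mathrm j\omega\big(z_i(t)-z_i(\tau_i(t))\big)-(Lz)_i . \tag{6}$$
The model-based controller would give $\dot z=-Lz$ instead. The next lemma shows that the tracking loops cannot hide an instability of (6).

**Lemma 3.** *(a) If all solutions of (4) tend to zero, the agents synchronize.*

*(b) Let every agent reset with period $h$, with arbitrary offsets. Suppose that, for some leader frequency, (6) has a solution $z\not\equiv0$ with $z(t+h)=\mu z(t)$, where $|\mu|\ge1$ and $\mu\ne1$. Then the agents do not synchronize. If $|\mu|>1$, some output error is unbounded for some initial condition.*

*Proof.* Part (a) follows from (5). For (b), suppose that $\omega=0$, or that $z_i(t_k^i)=0$ for all $i$ and all $k\ge1$. Then $\dot z=-(\mathrm j\omega I+L)z$ for $t\ge h$, so $z\to0$, contradicting $|\mu|\ge1$. Thus $\omega\ne0$, and some agent $i$ has $z_i(t_k^i)=c\mu^k$ for $k\geq1$, with $c\ne0$. By (6), $\dot z_i$ jumps at $t_{k+1}^i$ by $\mathrm j\omega c(\mu-1)\mu^k$.

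Let $F=A_i-B_iK_i$ and $b=B_i(K_i\Pi_i+\Gamma_i)v$. From (1), $(\mathrm j\omega I-F)\Pi_iv=b$. Therefore
$$C_i(\mathrm j\omega I-F)^{-1}b=C_0v\ne0,$$
by observability. Let $r\ge0$ be the smallest integer with $C_iF^rb\ne0$. By (5), the derivative of order $r+2$ of $y_i-y_0$ jumps at $t_{k+1}^i$, and the norm of the jump is a nonzero constant times $|\mu|^k$.

Between consecutive resets in the network, $y_i-y_0$ is an output of one autonomous linear time-invariant system, whose state consists of the vectors $\tilde x_m$, $e_m$ and $e^{A_0(t-\tau_m)}e_m(\tau_m)$ of all agents $m$. These intervals have finitely many different lengths. By equivalence of norms in finite dimensions, the derivative of order $r+2$ on each interval is bounded by a fixed multiple of the supremum of $|y_i-y_0|$ on that interval. Hence $y_i-y_0$ does not tend to zero, and it is unbounded if $|\mu|>1$. The same holds for its real part or its imaginary part, and both come from real solutions. ∎

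### B. An exact test for given weights

For $\theta\in\mathbb R$ and $\lambda\in\mathbb C$, define
$$\mu(\theta,\lambda)=1-\lambda\int_0^1e^{-(\lambda+\mathrm j\theta)t}dt=\frac{\mathrm j\theta+\lambda e^{-\lambda-\mathrm j\theta}}{\mathrm j\theta+\lambda}, \tag{7}$$
where the quotient applies if $\lambda\neq-\mathrm j\theta$. This is the value at $t=1$ of the solution of
$$\dot z=-\mathrm j\theta(z-1)-\lambda z,\qquad z(0)=1. \tag{8}$$

**Lemma 4.** *Let $t_k^i=kh$. The agents synchronize if and only if $|\mu(\omega h,\lambda h)|<1$ for all leader frequencies $\omega$ and all eigenvalues $\lambda$ of $L$. If one of these moduli exceeds one, some output error is unbounded for some initial condition.*

*Proof.* The transition matrix of (4) over one period is
$$e^{-Lh}\otimes I+\int_0^he^{-L(h-t)}\otimes A_0e^{A_0t}\,dt.$$
Triangularizing $L$ and $A_0$ shows that its eigenvalues are the numbers $e^{\mathrm j\omega h}\mu(\omega h,\lambda h)$ and their conjugates. Sufficiency follows from Lemma 3(a).

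Conversely, an eigenvector of $L$ generates a solution of (6) with multiplier $\mu(\omega h,\lambda h)$. This multiplier differs from one because $\operatorname{Re}\lambda>0$, so Lemma 3(b) applies. ∎

The following lemma shows that a condition on the argument of $\lambda$ guarantees stability at every modulus.

**Lemma 5.** *If $0<\varphi<\pi/2$, $0\le\theta\le2\varphi$ and $\lambda\in S_\varphi$, then $|\mu(\theta,\lambda)|<1$.*

*Proof.* For $\theta=0$ we have $\mu=e^{-\lambda}$. Otherwise, let $\kappa=\theta/2$, let $z$ solve (8), and put $w=z-1$. Note that $w\not\equiv0$. Define
$$Q=\int_0^1\dot w^*(\dot w+\mathrm j\theta w)\,dt .$$
Then $\operatorname{Im}Q=\kappa|w(1)|^2$. With $y=e^{\mathrm j\kappa t}w$, we also have
$$\operatorname{Re}Q=\int_0^1\big(|\dot y|^2-\kappa^2|y|^2\big)dt .$$
Since $\kappa<\pi/2$, Lemma 2 gives both $\operatorname{Re}Q>0$ and $\operatorname{Re}Q\ge\cot\kappa\,\operatorname{Im}Q$. Thus $0\le\arg Q\le\kappa\le\varphi$, which implies $\operatorname{Re}(Q/\lambda)>0$.

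On the other hand, (8) gives $Q=-\lambda\int_0^1\dot z^*z\,dt$. Consequently,
$$|z(1)|^2-1=-2\operatorname{Re}(Q/\lambda)<0.\qquad∎$$

**Remark 1.** The phase condition $\theta/2+|\arg\lambda|<\pi/2$ also appears in [6, Corollary 2]. There it decides whether a sufficiently small gain works when the coupling is sampled. For the controller (3), it guarantees stability for all gains.

### C. The reset threshold

We can now solve Problem 1.

**Theorem 1.** *Let Assumptions 1–3 hold and let $t_k^i=kh$.*

*(a) If $\ell\ge3$, the agents synchronize for every weighting if and only if*
$$\bar\omega h\le 2\pi/\ell .$$

*(b) If $\ell=2$, they synchronize for every weighting if and only if $\sin(\omega h)\ge0$ for every leader frequency $\omega$.*

*In both cases, if the condition fails, some weighting and initial condition give an unbounded output error.*

*Proof.* (a) Let $\varphi=\pi/\ell\le\pi/3$. Sufficiency follows from Lemmas 1, 4 and 5.

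For necessity, let $\theta=\bar\omega h>2\varphi$. We first find $r>0$ such that $\lambda=re^{-\mathrm j(\pi/2-\varphi)}$ satisfies $|\mu(\theta,\lambda)|>1$. If $\theta<2\pi$, expanding (7) gives
$$|\mu|^2=1+\frac{4r}{\theta}\sin\frac\theta2\,\sin\Big(\frac\theta2-\varphi\Big)+O(r^2),$$
which exceeds one for small $r$.

If $\theta\ge2\pi$, take $r=\theta\cos\varphi\geq\pi$. Then $|\mathrm j\theta+\lambda|=\theta\sin\varphi$ and $\operatorname{Re}\lambda\ge\pi\sin\varphi$, so
$$|\mu|\ge\frac{1-e^{-\pi\sin\varphi}\cos\varphi}{\sin\varphi}.$$
The right-hand side exceeds one because
$$\ln\frac{\cos\varphi}{1-\sin\varphi}=\int_0^\varphi\frac{dt}{\cos t}\le2\varphi<\pi\sin\varphi .$$

Now give the weight $a=r/(2h\sin\varphi)$ to the edges of a longest cycle. Give the weight $\epsilon$ to all other links, including those from the leader. At $\epsilon=0$, the matrix $hL$ has the eigenvalue $ha(1-e^{2\mathrm j\varphi})=\lambda$. By continuity, it has an eigenvalue with $|\mu|>1$ for small $\epsilon>0$, and Lemma 4 applies.

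(b) By Lemma 1, the eigenvalues of $L$ are real and positive. For $\lambda>0$, (7) gives
$$1-|\mu(\theta,\lambda)|^2=\frac{2\lambda e^{-\lambda}}{\theta^2+\lambda^2}\big(\lambda\sinh\lambda+\theta\sin\theta\big). \tag{9}$$
For $\theta\ge0$, this is positive for all $\lambda>0$ if $\sin\theta\ge0$. Otherwise it is negative for small $\lambda$, which we obtain by scaling down all weights. ∎

**Remark 2.** Theorem 1 shows that the sufficiency part of [1, Theorem 3] needs an additional hypothesis. Its proof uses $\zeta_i(t)=\mathcal H_T(x_0^d(t))\bar\alpha_i$, which holds only while the coupling terms vanish. There are two remedies besides resetting more often. One can multiply all weights by a large constant, since $\mu\to0$ along every ray in the open right half-plane. One can also identify $A_0$ from the record and use the model-based controller.

## IV. SYNCHRONIZATION WITH INDEPENDENT CLOCKS

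A common clock is a global resource that the agents may not have. Without it, the error dynamics no longer split along the eigenvalues of $L$, and Lemma 4 is unavailable.

### A. A bound for arbitrary schedules

We write (6) as a feedback loop in which the gain of one part depends only on $h$, and the gain of the other is bounded through a margin of $L$. This yields our solution to Problem 2.

**Theorem 2.** *Let Assumptions 1–3 hold. If $\varphi$ is a margin of $L$ and*
$$\bar\omega h<\pi\tan(\varphi/2), \tag{10}$$
*then the agents synchronize for every schedule. In particular:*

*(a) They synchronize for every weighting and every schedule if $\bar\omega h<\pi\tan(\pi/(2\ell))$.*

*(b) They synchronize for every weighting with $a_{ij}=a_{ji}$ and every schedule if $\bar\omega h<\pi$.*

*The constant $\pi$ cannot be increased in (b), or in (a) when $\ell=2$.*

*Proof.* We first consider (6) with $|\omega|\le\bar\omega$ and a piecewise continuous input $f\in L^2(0,\infty)$. Put $w_i=z_i-z_i(\tau_i)$. Since the matrix $W$ of Definition 1 is diagonal, rescaling each $z_i$ gives
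$$\dot z=-\bar Lz-\mathrm j\omega w+f,\qquad \bar L=WLW^{-1}. \tag{11}$$
We claim that $z,w\in L^2$ and $z\to0$.

Define $q=\dot z-\bar Lz$. The transfer matrix from $f-\mathrm j\omega w$ to $q$ is $(sI-\bar L)(sI+\bar L)^{-1}$, which is stable. For $\nu\in\mathbb R$ and $x\in\mathbb C^N$,
$$\big|2\operatorname{Re}\big((\mathrm j\nu x)^*\bar Lx\big)\big|=2|\nu|\,|\operatorname{Im}x^*\bar Lx|\le\cos\varphi\,\big(\nu^2|x|^2+|\bar Lx|^2\big).$$
Expanding the squares, we obtain
$$|(\mathrm j\nu I-\bar L)x|^2\le\frac{1+\cos\varphi}{1-\cos\varphi}\,|(\mathrm j\nu I+\bar L)x|^2 .$$
The $L^2$ gain is therefore at most $\gamma=\cot(\varphi/2)$. Hence, for all $t$,
$$\|q\|_t\le\gamma\,\|f-\mathrm j\omega w\|_t+c_1, \tag{12}$$
where $c_1$ depends on the initial condition but not on $t$.

Next, (11) gives $2\dot z+\mathrm j\omega w=q+f$. On a reset interval of agent $i$ that starts at $t_k^i$, $k\ge1$, the function $y(s)=e^{\mathrm j\omega s/2}w_i(t_k^i+s)$ satisfies
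$$y(0)=0,\qquad |y|=|w_i|,\qquad |\dot y|=\tfrac12|q_i+f_i| .$$
Apply Lemma 2 on each such interval, truncated at $t$, and sum over the intervals and the agents. This yields
$$\|w\|_t\le\frac h\pi\|q+f\|_t+c_2, \tag{13}$$
where the constant $c_2$ accounts for the initial intervals $[0,t_1^i)$.

By (10), $\gamma|\omega|h/\pi<1$. Thus (12) and (13) bound $\|w\|_t$ uniformly in $t$. Since $-\bar L$ is Hurwitz, (11) gives $z,\dot z\in L^2$, and so $z\to0$. This proves the claim.

Now bring $A_0$ to complex upper triangular form, with diagonal entries $\mathrm j\omega_m$. Let $e_i^m$ be the $m$th coordinate of $e_i$, and put $z_i^m=e^{-\mathrm j\omega_mt}e_i^m$. By (4), $z^m$ satisfies (6) with $\omega=\omega_m$ and an additive input. The $i$th entry of this input is a combination of the values $e_i^{m'}(\tau_i)$, $m'>m$, whose coefficients are bounded because $t-\tau_i\le h$. Moreover,
$$|e_i^{m'}(\tau_i)|=|z_i^{m'}-w_i^{m'}|.$$
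Starting from the last coordinate, the claim shows inductively that all these inputs are in $L^2$ and that $e\to0$. Lemma 3(a) gives synchronization.

Parts (a) and (b) follow from Lemma 1, with $\varphi$ close to $\pi/2$ where needed. For sharpness, let $\bar\omega h>\pi$ and choose a common period $h'\le h$ with $\pi<\bar\omega h'<2\pi$. The eigenvalues of $L$ are real in both cases considered, so (9) gives instability for small weights. ∎

Since $\pi\tan(\pi/(2\ell))>\frac\pi4\cdot\frac{2\pi}\ell$, the loss of the common clock costs at most a factor $4/\pi$ in the reset rate when $\ell\ge3$. No minimum time between resets is required.

### B. The effect of clock offsets

It is natural to ask whether this loss is only due to the proof. The following theorem shows that part of it is real.

**Theorem 3.** *Let Assumptions 1–3 hold and let $\ell\ge3$. There is $\epsilon_\ell>0$, depending only on $\ell$, with the following property. If $|\bar\omega h-2\pi/\ell|<\epsilon_\ell$, there are a weighting and a schedule in which every agent resets with period $h$, such that some output error is unbounded for some initial condition.*

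*Proof.* Normalize time so that $h=1$, and put $\varphi=\pi/\ell$ and $\theta=2\varphi$. Consider first (6) with $\omega=\theta$ on an isolated cycle. Agent $i\in\mathbb Z/\ell\mathbb Z$ listens to agent $i-1$ with weight $a$, and it resets whenever $t+i/\ell$ is an integer. We seek a solution
$$z_i(t)=e^{\sigma t-2\mathrm j\varphi i}\,p(t+i/\ell),$$
where $p$ is continuous and $1$-periodic with $p(0)=1$. Writing $\{x\}$ for the fractional part, (6) becomes
$$p'(x)+(\sigma+\mathrm j\theta+a)p(x)-ae^{2\mathrm j\varphi}p(x-1/\ell)=\mathrm j\theta e^{-\sigma\{x\}} .$$
Let $\nu_k=2\pi k$ and $b_k=1-e^{-2\mathrm j\varphi(k-1)}$. The Fourier coefficients of $p$ must be
$$p_k=\frac{1-e^{-\sigma}}{\sigma+\mathrm j\nu_k}\cdot\frac{\mathrm j\theta}{\sigma+\mathrm j(\nu_k+\theta)+ab_k},\qquad k\in\mathbb Z. \tag{14}$$
Near $(\sigma,a)=(0,0)$, these are analytic and uniformly $O(k^{-2})$. Thus $\Delta(\sigma,a)=\sum_kp_k-1$ is analytic there, and each of its zeros gives a solution of the desired form.

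Define $\Delta^0$ in the same way, with every $b_k$ replaced by $b_0$. At a zero of $\Delta^0$, the function $e^{\sigma t}p(t)$ solves (8) with $\lambda=ab_0$ on $[0,1]$. Hence $e^\sigma=\mu(\theta,ab_0)$ at such a zero.

At $a=0$, partial fractions and the symmetric sum $\sum_k(s+\mathrm j\nu_k)^{-1}=\frac12\coth\frac s2$ give
$$\Delta(\sigma,0)=\Delta^0(\sigma,0)=-\frac{1-e^{-\sigma}}{1-e^{-\sigma-\mathrm j\theta}} .$$
The derivative at $\sigma=0$ is $-1/(1-e^{-\mathrm j\theta})\ne0$. By the implicit function theorem, $\Delta$ and $\Delta^0$ have analytic roots $\sigma(a)$ and $\sigma^0(a)$ that vanish at $a=0$.

We first expand $\sigma^0$. Let $\beta=\int_0^1e^{-\mathrm j\theta t}dt=e^{-\mathrm j\varphi}\sin\varphi/\varphi$ and $\beta_1=\int_0^1te^{-\mathrm j\theta t}dt$. By (7),
$$\sigma^0=-ab_0\beta+a^2b_0^2\big(\beta_1-\beta^2/2\big)+O(a^3).$$
Here $b_0=-2\mathrm je^{\mathrm j\varphi}\sin\varphi$, and
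$$\operatorname{Re}(e^{\mathrm j\theta}\beta_1)=\frac{1-\cos\theta}{\theta^2}=\tfrac12e^{\mathrm j\theta}\beta^2 .$$
It follows that, for real $a$,
$$\sigma^0=\frac{2\mathrm j\sin^2\varphi}{\varphi}\,a+O(a^2),\qquad\operatorname{Re}\sigma^0=O(a^3). \tag{15}$$

We now compare the two roots. The terms $k=0$ of $\Delta$ and $\Delta^0$ agree, and (14) gives
$$\Delta-\Delta^0=\theta\sigma a\big(R+O(|\sigma|+|a|)\big),\qquad R=\sum_{k\ne0}\frac{b_k-b_0}{\nu_k(\nu_k+\theta)^2}.$$
Therefore, using (15),
$$\sigma-\sigma^0=(1-e^{-\mathrm j\theta})\,\theta\sigma^0aR+O(a^3)=-8a^2\sin^3\!\varphi\;e^{-\mathrm j\varphi}R+O(a^3). \tag{16}$$

Put
$$d_k=\operatorname{Re}\big(e^{-\mathrm j\varphi}(b_k-b_0)\big)=\cos\varphi-\cos((2k-1)\varphi).$$
An odd multiple of $\pi/\ell$ is at distance at least $\pi/\ell$ from $2\pi\mathbb Z$, so $d_k\ge0$. Also, $d_1=0$, $d_{-k}=d_{k+1}$ and $d_2=2\sin\varphi\sin2\varphi>0$. Pairing the indices $-k$ and $k+1$ gives
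$$-\operatorname{Re}(e^{-\mathrm j\varphi}R)=\sum_{k\ge1}d_{k+1}\left[\frac1{\nu_k(\nu_k-\theta)^2}-\frac1{\nu_{k+1}(\nu_{k+1}+\theta)^2}\right]>0 .$$
By (15) and (16), $\operatorname{Re}\sigma(a)>0$ for small $a>0$. Fix such an $a$.

For these reset times, the transition matrix of (6) over one period acts on $z(0)$ and the stored values. It depends continuously on $\omega$ and on the weights, and it has the eigenvalue $e^{\sigma(a)}$ outside the unit circle. Such an eigenvalue persists for $|\omega-\theta|<\epsilon_\ell$, with some $\epsilon_\ell>0$.

Finally, place this construction on a longest cycle of the graph, and let the other agents reset at the integers. The eigenvalue also persists when all remaining links receive sufficiently small positive weights. Lemma 3(b) completes the proof. ∎

Thus, for $\ell\ge3$, there are reset periods for which a common clock synchronizes the agents for all weights, while shifted copies of the same clock do not.

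## V. EXAMPLES

The values in this section are obtained by evaluating (7). In the first two examples, we take $T=h=1$ and
$$A_0=\begin{bmatrix}0&\omega\\-\omega&0\end{bmatrix},\qquad C_0=I_2 .$$
The followers are $\dot x_i=u_i$, $y_i=x_i$, with $K_i=\Pi_i=I_2$ and $\Gamma_i=A_0$. For both frequencies below, any nonzero leader record with $M\ge2$ has full rank.

First, let $N=1$, $g_1=1$ and $\omega=3\pi/2$. All hypotheses of [1, Theorem 3] hold, but
$$|\mu(3\pi/2,1)|=\frac{3\pi/2+e^{-1}}{\sqrt{1+9\pi^2/4}}\approx1.055 .$$
By Lemma 4, the output error can be unbounded. No other choice of $\Pi_1,\Gamma_1$ helps, since tracking with $e_1\equiv0$ forces $K_1\Pi_1+\Gamma_1=K_1+A_0$.

Second, consider a directed cycle of eight agents with unit weights, $g_i=0.05$ and $\omega=\pi/2$. The agents reset at twice the Nyquist rate. Nevertheless, the eigenvalue $\lambda=1.05-e^{\mathrm j\pi/4}$ gives $|\mu|\approx1.17$. By Theorem 1, a common period $h\le1/2$ restores synchronization for all weights. By Theorem 2, so does any schedule with $h<2\tan(\pi/16)\approx0.398$.

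Finally, the simulation in [1] uses a double integrator as the leader. There $\bar\omega=0$, and Theorem 2 guarantees synchronization for every $h\le T$. This explains why the instability does not appear in that simulation.

## VI. CONCLUSIONS

This paper analyzed the data-based controller that replaces the leader model by a replayed trajectory. For fixed graphs and observable leaders with imaginary eigenvalues, we characterized the common reset periods that give synchronization for all weights. If the longest cycle has $\ell\ge3$ agents, the threshold for $\bar\omega h$ is $2\pi/\ell$. For independent clocks, it is at least $\pi\tan(\pi/(2\ell))$ and strictly smaller than $2\pi/\ell$, and it equals $\pi$ when the weights are restricted to be symmetric. The exact value for independent clocks with $\ell\ge3$ and general weights remains open, as does the effect of noise in the record.
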